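# Short Proofs of the Equivalence and the Error Bound for the Nyström Method and Sparse Variational Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wild, Kanagawa and Sejdinovic (2021) showed that the Evidence Lower Bound of the Sparse Variational Gaussian Process (SVGP) contains the objective of Nyström kernel ridge regression, so that the two methods have the same predictor. They also bounded the RKHS distance from this predictor to the exact one. We give short, self-contained proofs of both results. The first follows from one formula for a second moment. For the second, we subtract two normal equations and test the difference against two functions, with no comparison of matrix inverses and no inequality for the trace of a product. The argument removes a factor of two from the original bound, replaces the trace by the operator norm and, with one more step, gives the optimal bound.

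## 1. Introduction

Kernel ridge regression (KRR) and Gaussian process (GP) regression produce the same predictor (Kimeldorf and Wahba, 1970), and computing it directly takes time cubic in the sample size $n$. Each approach has a standard remedy based on $m$ inducing inputs. The Nyström method (Williams and Seeger, 2001) restricts KRR to an $m$-dimensional subspace of the reproducing kernel Hilbert space (RKHS). The SVGP (Titsias, 2009) maximizes an Evidence Lower Bound (ELBO) over a family of GPs.

Wild et al. (2021) relate these remedies through two principal results. The first is a decomposition of the ELBO, which shows that the optimized SVGP mean is the Nyström estimator $\bar f$ (their Theorems 1 and 2 and Corollary 3). The second, their Theorem 9, compares $\bar f$ with the exact estimator $\hat f$:

$$
\|\hat f-\bar f\|_{\mathcal H_k}^2\le \frac{2\,\mathrm{tr}(k_{XX}-q_{XX})\,\|y\|^2}{(n\lambda)^2}.
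$$

Here $k_{XX}$ and $q_{XX}$ are the exact and approximate kernel matrices, $y$ is the vector of outputs and $\lambda$ is the regularization constant. Wild and Wynne (2022) and Nieman et al. (2023) extended the equality of predictors to more general inducing variables. Xun (2026) expressed the data-dependent part of the SVGP's Kullback–Leibler (KL) divergence as a squared distance between $\hat f$ and $\bar f$.

Our main contribution is a simpler proof of the error bound (Section 4). Both the original proof and the alternative that can be assembled from later work first solve the two regression problems and then compare two inverse matrices. We use only the first-order conditions of the problems and the Cauchy–Schwarz inequality. The same proof identifies the best possible bound.

We also prove the ELBO decomposition in full (Section 3), avoiding the conditioning argument of Wild et al. For this part we claim less. Our proof is a compact arrangement of a standard calculation (Hensman et al., 2013, 2015), and is not substantially simpler than that calculation.

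Section 2 collects the definitions and derives the elementary facts that we use. Sections 3 and 4 state and discuss the results, Section 5 concludes, and Appendix A contains the proofs of the theorems. No result of Wild et al. is assumed.

### 1.1 Notation

Let $k$ be a positive definite kernel on a nonempty set $\mathcal X$, with RKHS $\mathcal H_k$. Throughout, we fix inputs $X=(x_1,\dots,x_n)\in\mathcal X^n$, outputs $y\in\mathbb R^n$ and inducing inputs $Z=(z_1,\dots,z_m)\in\mathcal X^m$. We write $f_X=(f(x_i))_i$, $k_{XZ}=(k(x_i,z_j))_{i,j}$, $k_Z(x)=(k(z_j,x))_j$, and similarly for other tuples. The matrix $k_{ZZ}$ is assumed invertible.

The regularization constant $\lambda>0$ is arbitrary, and $\sigma^2:=n\lambda$. A norm without a subscript is Euclidean, $\|\cdot\|_{\rm op}$ is the operator norm, and $\mathcal N(\cdot\mid a,C)$ is the density of $\mathcal N(a,C)$.

## 2. Kernel Regression and its Sparse Approximations

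### 2.1 Exact and Nyström KRR

The KRR objective, multiplied by $n$, is

$$
J(f):=\|y-f_X\|^2+\sigma^2\|f\|_{\mathcal H_k}^2. \tag{1}
$$

The exact estimator $\hat f$ minimizes $J$ over $\mathcal H_k$. The Nyström estimator $\bar f$ minimizes it over $M:=\mathrm{span}(k(\cdot,z_1),\dots,k(\cdot,z_m))$. Expanding the squares gives

$$
J(f+h)-J(f)=2\big(f_X^\top h_X+\sigma^2\langle f,h\rangle_{\mathcal H_k}-y^\top h_X\big)+\|h_X\|^2+\sigma^2\|h\|_{\mathcal H_k}^2. \tag{2}
$$

Hence an element $f$ of a subspace $V$ minimizes $J$ over $V$ if and only if it satisfies the *normal equation*

$$
f_X^\top h_X+\sigma^2\langle f,h\rangle_{\mathcal H_k}=y^\top h_X\qquad\text{for all }h\in V, \tag{3}
$$

and it is then the only minimizer. The usual expressions

$$
\hat f=k_X(\cdot)^\top(k_{XX}+\sigma^2I_n)^{-1}y,\qquad
\bar f=k_Z(\cdot)^\top(\sigma^2k_{ZZ}+k_{ZX}k_{XZ})^{-1}k_{ZX}\,y \tag{4}
$$

satisfy (3) by substitution, for $V=\mathcal H_k$ and $V=M$ respectively. Thus both minimizers exist. Our upper bounds make no further use of (4).

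### 2.2 The Projection onto the Subspace

The orthogonal projection onto $M$ is $Ph=k_Z(\cdot)^\top k_{ZZ}^{-1}h_Z$. Indeed, this function lies in $M$ and agrees with $h$ on $Z$, so its difference from $h$ is orthogonal to every $k(\cdot,z_j)$.

Define the approximate kernel $q(x,x'):=k_Z(x)^\top k_{ZZ}^{-1}k_Z(x')$ and the residuals $r_i:=(I-P)k(\cdot,x_i)$. By the reproducing property,

$$
(h-Ph)(x_i)=\langle h,r_i\rangle_{\mathcal H_k},\qquad
\langle r_i,r_j\rangle_{\mathcal H_k}=r_i(x_j)=k(x_i,x_j)-q(x_i,x_j).
$$

So $k_{XX}-q_{XX}$ is a Gram matrix, and its operator norm is at most its trace. For $v\in\mathbb R^n$, the Cauchy–Schwarz inequality gives

$$
v^\top(h-Ph)_X=\Big\langle h,\sum_i v_ir_i\Big\rangle_{\mathcal H_k}\le\sqrt{v^\top(k_{XX}-q_{XX})v}\;\|h\|_{\mathcal H_k}.
$$

Maximizing over unit vectors $v$, we obtain

$$
\|(h-Ph)_X\|\le\|k_{XX}-q_{XX}\|_{\rm op}^{1/2}\,\|h\|_{\mathcal H_k}\qquad\text{for all }h\in\mathcal H_k. \tag{5}
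$$

This is the vector form of the classical power function bound for kernel interpolation (Wendland, 2005).

### 2.3 The Variational Family and the ELBO

Consider the prior $GP(0,k)$ with Gaussian observation noise of variance $\sigma^2$. For $\nu=(Z,\mu,\Sigma)$, with $\mu\in\mathbb R^m$ and $\Sigma\in\mathbb R^{m\times m}$ positive definite, the variational process is $F^\nu\sim GP(m^\nu,k^\nu)$, where

$$
\begin{aligned}
m^\nu(x)&:=k_Z(x)^\top k_{ZZ}^{-1}\mu,\\
k^\nu(x,x')&:=k(x,x')-q(x,x')+k_Z(x)^\top k_{ZZ}^{-1}\Sigma k_{ZZ}^{-1}k_Z(x').
\end{aligned} \tag{6}
$$

In particular, $F^\nu_Z\sim\mathcal N(\mu,\Sigma)$. The ELBO is

$$
\mathcal L(\nu):=\mathbb E\big[\log\mathcal N(y\mid F^\nu_X,\sigma^2I_n)\big]-KL\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(0,k_{ZZ})\big). \tag{7}
$$

The optimized SVGP mean $m^*$ is the function $m^\nu$ for the $\mu$ that maximizes (7).

## 3. Equivalence of the Two Approximations

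We begin with the decomposition of the ELBO, which is proved in Appendix A.1.

**Theorem 1** (Wild et al., 2021, Theorem 2). *For every $\nu=(Z,\mu,\Sigma)$ as in Section 2.3,*

$$
\begin{aligned}
-2\sigma^2\mathcal L(\nu)={}&\|y-m^\nu_X\|^2+\sigma^2\mu^\top k_{ZZ}^{-1}\mu\\
&+\sum_{i=1}^n k_Z(x_i)^\top k_{ZZ}^{-1}\Sigma k_{ZZ}^{-1}k_Z(x_i)\\
&+\sigma^2\Big(\mathrm{tr}(k_{ZZ}^{-1}\Sigma)+\log\frac{\det k_{ZZ}}{\det\Sigma}-m\Big)\\
&+\mathrm{tr}(k_{XX}-q_{XX})+n\sigma^2\log(2\pi\sigma^2).
\end{aligned} \tag{8}
$$

The original statement omits the last summand, which comes from normalizing the likelihood. It does not depend on $\nu$ and so does not affect the following consequence.

**Corollary 2** (Wild et al., 2021, Theorem 1 and Corollary 3). *We have $-2\sigma^2\mathcal L(\nu)=J(m^\nu)+c(Z,\Sigma)$, with $c(Z,\Sigma)$ independent of $\mu$. For every $\Sigma$, the unique maximizer of the ELBO over $\mu$ is $\bar f_Z$, and $m^*=\bar f$.*

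**Proof.** The map $\mu\mapsto m^\nu$ is a bijection from $\mathbb R^m$ to $M$ with inverse $f\mapsto f_Z$, and $\|m^\nu\|_{\mathcal H_k}^2=\mu^\top k_{ZZ}^{-1}\mu$. The first line on the right of (8) is therefore $J(m^\nu)$, and the other lines do not contain $\mu$. So maximizing the ELBO over $\mu$ is the same as minimizing $J$ over $M$. ∎

## 4. Approximation Error in the RKHS Norm

We now turn to the distance between the common sparse predictor and the exact one.

### 4.1 The Error Bound

The following theorem contains Theorem 9 of Wild et al. (2021), under the same assumptions. It is proved in Appendix A.2, independently of Section 3.

**Theorem 3.** *Let $k$ be a kernel, $X\in\mathcal X^n$, $y\in\mathbb R^n$ and $\lambda>0$, and let $Z\in\mathcal X^m$ have invertible kernel matrix $k_{ZZ}$. Then the exact and Nyström estimators satisfy*

$$
\|\hat f-\bar f\|_{\mathcal H_k}^2\le\frac{\|k_{XX}-q_{XX}\|_{\rm op}\,\|y\|^2}{(n\lambda)^2}\le\frac{\mathrm{tr}(k_{XX}-q_{XX})\,\|y\|^2}{(n\lambda)^2}. \tag{9}
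$$

The idea is as follows. For the error $e=\hat f-\bar f$, inequality (5) controls only the values of $e-Pe$, and it might seem that the component $Pe$ needs its own estimate. However, the normal equations force $e_X^\top(Pe)_X\le0$. Removing $Pe$ can thus only lengthen the vector $e_X$, and (5) controls all of $e_X$.

### 4.2 The Optimal Bound and its Consequence for the SVGP

The proof of Theorem 3 discards one nonnegative term. Keeping it gives the following result, proved in Appendix A.3.

**Theorem 4.** *In the setting of Theorem 3, let $\tau\ge\|k_{XX}-q_{XX}\|_{\rm op}$ and $\theta:=\min(\tau,\sigma^2)$. Then*

$$
\|\hat f-\bar f\|_{\mathcal H_k}^2\le\frac{\theta}{(\theta+\sigma^2)^2}\,\|y\|^2, \tag{10}
$$

$$
J(\bar f)-J(\hat f)\le\frac{\tau}{\tau+\sigma^2}\,\|y\|^2. \tag{11}
$$

*For all $\tau,\sigma^2>0$, each inequality is an equality for some problem with $y\neq0$ and $\mathrm{tr}(k_{XX}-q_{XX})\le\tau$. Moreover, neither bound in (9) remains valid when multiplied by a constant smaller than one.*

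In particular, the squared RKHS error is at most $\|y\|^2/(4\sigma^2)$ for every choice of inducing inputs.

Dividing (11) by $n$ bounds the excess regularized risk. This is Corollary 8 of Wild et al. with its normalization corrected. Their denominator has an extra factor $n\lambda$, which the equality case rules out when $n\lambda>1$.

**Corollary 5.** *Let $\bar m$ be the exact posterior mean under the prior $GP(0,k)$ and noise variance $\sigma^2$. Then (9) and (10) hold with $\bar m-m^*$ in place of $\hat f-\bar f$.*

**Proof.** The posterior mean is $\bar m=k_X(\cdot)^\top(k_{XX}+\sigma^2I_n)^{-1}y$ (Rasmussen and Williams, 2006, Chapter 2), which is $\hat f$ by (4). Corollary 2 gives $m^*=\bar f$. ∎

### 4.3 Relation to Earlier Arguments

Wild et al. (2021) prove their bound by first identifying $M$ with the RKHS of $q$, which gives a second closed form for $\bar f$. They expand the squared error into four traces. They then estimate these using a trace inequality for matrix products, the order reversal of matrix inversion and the resolvent identity. Our proof has none of these steps.

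The shortest alternative we know combines two results. Write $\tau=\|k_{XX}-q_{XX}\|_{\rm op}$ and

$$
\Delta:=y^\top\big[(q_{XX}+\sigma^2I_n)^{-1}-(k_{XX}+\sigma^2I_n)^{-1}\big]y.
$$

Xun (2026, Theorem 2.1), building on Lemma 7 of Wild et al., shows that $\Delta=\|e\|_{\mathcal H_k}^2+\sigma^{-2}\|e_X\|^2$ for $e=\hat f-\bar f$. Burt et al. (2020, proof of Lemma 3) show that $\Delta\le\tau\|y\|^2/(\sigma^2(\tau+\sigma^2))$. Inequalities (9) and (11) are thus implicit in these works taken together. Written out, however, that route must evaluate both minima of $J$ in closed form and then compare the two inverses. We need neither step, and (10) is strictly smaller than the resulting RKHS bound whenever $\tau>0$ and $y\ne0$.

Our tools come from numerical analysis. Subtracting the normal equations is known as *Galerkin orthogonality* (see Ciarlet, 1978). Bounding a weak norm of the Galerkin error by a small multiple of a strong norm, as in (14) below, is the aim of the Aubin–Nitsche argument (see Schatz and Wang, 1996). Here a sign observation takes the place of its auxiliary dual problem.

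The constant in (5) is also familiar. It governs finite-dimensional Tikhonov regularization (Groetsch, 1984), and it appears in analyses of the Nyström method (Jin et al., 2011) and of optimization over random subspaces (Lacotte and Pilanci, 2020). We are not aware of an earlier statement of (10) or of the proof in Appendix A.2, although equivalent estimates may exist in the literature on Tikhonov regularization.

## 5. Conclusions

The equivalence of the Nyström and SVGP predictors follows from a second-moment formula. Their distance from the exact predictor is controlled by one orthogonality relation, tested at $\bar f$ and at the projected error. This argument also gives the optimal bound in terms of $\|y\|$, $\sigma^2$ and an upper bound on the norm or trace of $k_{XX}-q_{XX}$.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let $W$ be a random vector with mean $a$ and covariance $B$, and let $C$ be positive definite. Since $\mathbb E[WW^\top]=aa^\top+B$,

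$$
\ell(W,C):=-2\,\mathbb E\big[\log\mathcal N(W\mid0,C)\big]=a^\top C^{-1}a+\mathrm{tr}(C^{-1}B)+\log\det(2\pi C).
$$

By (7) and the definition of the KL divergence,

$$
-2\mathcal L(\nu)=\ell(y-F^\nu_X,\sigma^2I_n)+\ell(F^\nu_Z,k_{ZZ})-\ell(F^\nu_Z-\mu,\Sigma).
$$

The three terms are

$$
\begin{aligned}
\ell(y-F^\nu_X,\sigma^2I_n)&=\sigma^{-2}\|y-m^\nu_X\|^2+\sigma^{-2}\,\mathrm{tr}(k^\nu_{XX})+n\log(2\pi\sigma^2),\\
\ell(F^\nu_Z,k_{ZZ})&=\mu^\top k_{ZZ}^{-1}\mu+\mathrm{tr}(k_{ZZ}^{-1}\Sigma)+\log\det(2\pi k_{ZZ}),\\
\ell(F^\nu_Z-\mu,\Sigma)&=m+\log\det(2\pi\Sigma).
\end{aligned}
$$

Multiplying by $\sigma^2$ and inserting the definition (6) of $k^\nu$ gives (8). ∎

### A.2 Proof of Theorem 3

Let $e:=\hat f-\bar f$ and $\tau\ge\|k_{XX}-q_{XX}\|_{\rm op}$. Subtracting the normal equations (3) of the two estimators gives

$$
e_X^\top h_X+\sigma^2\langle e,h\rangle_{\mathcal H_k}=0\qquad\text{for all }h\in M. \tag{12}
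$$

First take $h=\bar f$ in (12), and subtract the result from the normal equation of $\hat f$ with $h=e$. This yields

$$
\|e_X\|^2+\sigma^2\|e\|_{\mathcal H_k}^2=y^\top e_X\le\|y\|\,\|e_X\|. \tag{13}
$$

Next take $h=Pe$ in (12). This yields $e_X^\top(Pe)_X=-\sigma^2\|Pe\|_{\mathcal H_k}^2\le0$. Expanding $\|e_X-(Pe)_X\|^2$ and then using (5), we get

$$
\|e_X\|\le\|e_X-(Pe)_X\|\le\sqrt\tau\,\|e\|_{\mathcal H_k}. \tag{14}
$$

Together, (13) and (14) give $\sigma^2\|e\|_{\mathcal H_k}^2\le\sqrt\tau\,\|y\|\,\|e\|_{\mathcal H_k}$, and hence $\|e\|_{\mathcal H_k}^2\le\tau\|y\|^2/\sigma^4$. Taking $\tau=\|k_{XX}-q_{XX}\|_{\rm op}\le\mathrm{tr}(k_{XX}-q_{XX})$ proves (9). ∎

### A.3 Proof of Theorem 4

We may assume $e\ne0$. Put $t:=\|e_X\|^2/\|e\|_{\mathcal H_k}^2$. Then $0\le t\le\tau$ by (14), and (13) becomes

$$
\|e\|_{\mathcal H_k}^2\le\frac{t}{(t+\sigma^2)^2}\,\|y\|^2.
$$

The coefficient increases in $t$ on $[0,\sigma^2]$ and decreases afterwards. Its maximum on $[0,\tau]$ is therefore at $t=\theta$, which proves (10). By (2) and (3) with $f=\hat f$ and $h=-e$,

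$$
J(\bar f)-J(\hat f)=(t+\sigma^2)\|e\|_{\mathcal H_k}^2\le\frac{t}{t+\sigma^2}\,\|y\|^2\le\frac{\tau}{\tau+\sigma^2}\,\|y\|^2,
$$

which proves (11).

For sharpness, take $n=m=1$, $y=1$ and a two-point set $\mathcal X=\{x_1,z_1\}$, with

$$
k(x_1,x_1)=b>0,\qquad k(z_1,z_1)=1,\qquad k(x_1,z_1)=0.
$$

Then $k_{XX}-q_{XX}=b$, and (4) gives $\bar f=0$ and $\hat f=k(\cdot,x_1)/(b+\sigma^2)$. Hence

$$
\|e\|_{\mathcal H_k}^2=\frac{b}{(b+\sigma^2)^2},\qquad J(\bar f)-J(\hat f)=\frac{b}{b+\sigma^2}.
$$

The choices $b=\theta$ and $b=\tau$ give equality in (10) and (11), respectively. As $b\to0$, the ratio of $\|e\|_{\mathcal H_k}^2$ to either bound in (9) tends to one. ∎

## References

D. R. Burt, C. E. Rasmussen, and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *Journal of Machine Learning Research*, 21(131):1–63, 2020.

P. G. Ciarlet. *The Finite Element Method for Elliptic Problems*. North-Holland, 1978.

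C. W. Groetsch. *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind*. Pitman, 1984.

J. Hensman, N. Fusi, and N. D. Lawrence. Gaussian processes for big data. In *Uncertainty in Artificial Intelligence*, pages 282–290, 2013.

J. Hensman, A. Matthews, and Z. Ghahramani. Scalable variational Gaussian process classification. In *Artificial Intelligence and Statistics*, pages 351–360, 2015.

R. Jin, T. Yang, M. Mahdavi, Y.-F. Li, and Z.-H. Zhou. Improved bound for the Nyström's method and its application to kernel classification. arXiv:1111.2262, 2011.

G. S. Kimeldorf and G. Wahba. A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. *The Annals of Mathematical Statistics*, 41(2):495–502, 1970.

J. Lacotte and M. Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. arXiv:2012.07054, 2020.

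D. Nieman, B. Szabo, and H. van Zanten. Uncertainty quantification for sparse spectral variational approximations in Gaussian process regression. *Electronic Journal of Statistics*, 17:2250–2288, 2023.

C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

A. H. Schatz and J. Wang. Some new error estimates for Ritz–Galerkin methods with minimal regularity assumptions. *Mathematics of Computation*, 65:19–27, 1996.

M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In *Artificial Intelligence and Statistics*, pages 567–574, 2009.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

V. Wild, M. Kanagawa, and D. Sejdinovic. Connections and equivalences between the Nyström method and sparse variational Gaussian processes. arXiv:2106.01121, 2021.

V. Wild and G. Wynne. Variational Gaussian processes: A functional analysis view. In *Artificial Intelligence and Statistics*, 2022. arXiv:2110.12798.

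C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems*, pages 682–688, 2001.

H. Xun. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419, 2026.
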